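# Edge arrival times and sparsity in edge-exchangeable graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Edge-exchangeable random graphs can be sparse. Cai, Campbell, and Broderick (2016) derive this fact from a theorem on the almost sure growth of graph frequency models with Poisson process weights. We give a short proof of their theorem that uses no concentration inequality, variance calculation, or de-Poissonization. We treat the lighter and the heavier endpoint of each edge separately, which reduces the vertex count to the law of large numbers for a Poisson process. A single fractional moment bounds the number of distinct edges. The same argument gives the leading constants for the vertices and multigraph edges, and the exact growth exponent for the binary graph.

## 1 Introduction

In most large networks, only a small fraction of the possible connections are present. A growing sequence of graphs is called *sparse* if its number of edges is of smaller order than the square of its number of vertices. Cai, Campbell, and Broderick (2016) showed that sparsity is compatible with *edge exchangeability*, that is, invariance under reordering of the steps at which edges arrive. Their main theorem describes the growth of a model in which vertices carry Poisson process weights and, at each step, two vertices are joined with probability equal to the product of their weights.

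The difficulty in proving this theorem is dependence. All edges depend on the same random weights. Even given the weights, the vertices do not appear independently, since one edge can introduce two of them. Earlier arguments compute the expected counts and then bound the deviations from those expectations.

In this work, we avoid both tasks. Given the weights, the times at which the vertices first meet a *heavier* vertex are independent. So are the times at which they first meet a *lighter* vertex. One lemma, a consequence of the law of large numbers for a Poisson process, counts both families and shows that the second is negligible. The two edge counts then take a few lines each.

We recall the model in Section 2 and compare our argument with earlier ones in Section 3. Section 4 introduces the arrival times and states the results. Complete proofs are in Appendix A.

## 2 Poisson process graph frequency models

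**Weights.** Let $\nu$ be a nonatomic, $\sigma$-finite measure on $[0,1]$ with $\nu([0,1])=\infty$ and $\int w\,\nu(dw)<\infty$. Let $\mathcal W$ be a Poisson point process with rate measure $\nu$. Almost surely (a.s.), $\mathcal W$ consists of infinitely many distinct points of $(0,1)$ with a finite sum. We list them as $w_1>w_2>\cdots$ and define
$$
S:=\sum_i w_i\in(0,\infty),\qquad Q:=\sum_{i<j}w_iw_j\in(0,\infty).
$$

**Graphs.** Given $\mathcal W$, each step $n=1,2,\dots$ adds a copy of the edge $\{i,j\}$, $i<j$, with probability $w_iw_j$, independently across pairs and steps. After $n$ steps, $E_n$ is the multiset of edges, $\bar E_n$ is the set of distinct edges, and $V_n$ is the set of their endpoints. We call $(V_n,E_n)$ the *multigraph* and $(V_n,\bar E_n)$ the *binary graph*.

**Regular variation.** Set $R(t):=\nu(\{w:w\ge 1/t\})$ for $t>0$. This function is finite and nondecreasing. The tail of $\nu$ is *regularly varying* if, for some $\alpha\in(0,1)$ and $\ell:\mathbb R_+\to\mathbb R_+$,
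$$
R(t)\sim t^\alpha\ell(t)\quad\text{and}\quad \ell(ct)\sim\ell(t)\ \text{ for all } c>0,\qquad t\to\infty. \tag{1}
$$
We assume (1) throughout. It implies that $R(ct)/R(t)\to c^\alpha$ for all $c>0$.

## 3 Related work and connection to occupancy schemes

The argument of Cai et al. (2016) has five lemmas. It computes expected counts by the Slivnyak–Mecke theorem, computes their Poissonized versions, compares the two, estimates the resulting integrals, and passes from expectations to almost sure behavior. The last step asserts that each count is a.s. equivalent to its unconditional expectation. That assertion fails for $|V_n|$ and $|E_n|$ because the leading constants are random (Remark A.2). Their theorem is nevertheless correct, and we use none of these lemmas.

The closest later work is by Janson (2018). For deterministic edge intensities, he shows that the numbers of vertices and distinct edges are a.s. equivalent to their means. He also finds their orders of growth for deterministic power-law weights (his Sections 6 and 9). Applying his strong law conditionally on $\mathcal W$ is the shortest route to the theorem that we know of in the literature. This route needs a concentration argument for the dependent vertex indicators, a second strong law for the random weights, and estimates of the conditional means. Our argument removes the concentration step and absorbs the randomness of both weights and edges into a Poisson process.

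Exponential edge arrival times are used by Janson (2018) and Eriksson (2025). Eriksson couples the vertex set to an occupancy scheme with independent boxes, assuming that the graph is eventually always connected. He shows that this assumption fails for weights $i^{-1/\alpha}$ with $\alpha\ge1/2$. In a different graph model, Caron and Fox (2017) bound the vertex count from below by a conditionally Poisson count. Our splitting is in the same spirit, but it gives matching upper and lower bounds and needs no connectivity.

Lemma 4.2 below is a version, for Poisson weights, of the occupancy strong law of Karlin (1967); see also Gnedin, Hansen, and Pitman (2007) and, for feature counts, Broderick, Jordan, and Pitman (2012). Lemma 4.1 is standard (Feller, 1971, VIII.8 and XIII.5). We prove both. Bounding a count by a power sum, as we do for $|\bar E_n|$, is the classical device known as Rankin's trick. The sharper asymptotics below could also be extracted from the results of Janson and Karlin; our contribution is the short, direct proof.

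## 4 Sparsity via arrival times

**Arrival times.** Let $\tau_{ij}$ be the first step at which the edge $\{i,j\}$ is added. Given $\mathcal W$, the $\tau_{ij}$, $i<j$, are independent, and
$$
\mathbb P(\tau_{ij}>n\mid\mathcal W)=(1-w_iw_j)^n=e^{-n\lambda_{ij}},\qquad \lambda_{ij}:=-\log(1-w_iw_j).
$$
The sequences $(V_n)_n$ and $(\bar E_n)_n$ are determined by the $\tau_{ij}$. In studying them, we may therefore take $\tau_{ij}=\lceil X_{ij}\rceil$, where, given $\mathcal W$, the $X_{ij}$ with $i<j$ are independent exponential variables with rates $\lambda_{ij}$. We set $X_{ji}:=X_{ij}$. Then
$$
\{i,j\}\in\bar E_n\iff X_{ij}\le n. \tag{2}
$$
Since $x\le-\log(1-x)\le x/(1-x)$ on $[0,1)$, we have, for all $i\neq j$,
$$
w_iw_j\le\lambda_{ij}\le\frac{w_iw_j}{1-w_i}. \tag{3}
$$

For $i\ge2$, the first times at which vertex $i$ meets a heavier and a lighter vertex are, respectively,
$$
A_i:=\min_{j<i}X_{ji},\qquad B_i:=\inf_{j>i}X_{ij}. \tag{4}
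$$
In the triangular array
$$
\begin{matrix}
X_{12}&X_{13}&X_{14}&\cdots\\
&X_{23}&X_{24}&\cdots\\
&&X_{34}&\cdots
\end{matrix}
$$
the $A_i$ use disjoint columns and the $B_i$ use disjoint rows. Hence, given $\mathcal W$, each of the two families consists of independent variables. We never need the joint law of the two families.

**Counting.** The first lemma collects what we use from regular variation.

**Lemma 4.1.** *As $t\to\infty$,*
$$
R(t)=t^{\alpha+o(1)}\qquad\text{and}\qquad m(t):=\int(1-e^{-tw})\,\nu(dw)\sim\Gamma(1-\alpha)R(t).
$$
*Moreover, $\sum_i w_i^p<\infty$ a.s. for each $p>\alpha$.*

The second lemma applies to both families in (4).

**Lemma 4.2.** *Suppose that, given $\mathcal W$, the variables $T_2,T_3,\dots$ are independent and exponential with rates $r_i\in(0,\infty)$. Suppose also that $r_i/w_i\to c\in[0,\infty)$ a.s., where $c$ may depend on $\mathcal W$. Then*
$$
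\frac{\#\{i\ge2:T_i\le t\}}{R(t)}\to\Gamma(1-\alpha)\,c^\alpha\quad\text{a.s.},\qquad t\to\infty.
$$

**Sparsity.** We can now state the result. The conclusion (6) is the main theorem of Cai et al. (2016, Section 5), under the same hypotheses.

**Theorem 4.3.** *Let $\nu$ have a regularly varying tail as in (1), and let $p\in(\alpha,1)$. Almost surely, as $n\to\infty$,*
$$
|V_n|\sim\Gamma(1-\alpha)\,S^\alpha\,n^\alpha\ell(n),\qquad |E_n|\sim Qn,\qquad |\bar E_n|=O(n^p). \tag{5}
$$
*In particular, almost surely,*
$$
|V_n|=\Theta(n^\alpha\ell(n)),\qquad |E_n|=\Theta(n),\qquad
|\bar E_n|=O\!\left(\ell(n^{1/2})\min\left(n^{\frac{1+\alpha}2},\,\ell(n)\,n^{\frac{3\alpha}2}\right)\right). \tag{6}
$$

Consequently, the multigraph is sparse for $\alpha>1/2$, and the binary graph is sparse for every $\alpha\in(0,1)$; see Remark A.1.

## 5 Conclusions

We have derived the growth of Poisson process graph frequency models from classical laws of large numbers and one fractional moment. The main step was to sort the neighbors of each vertex into heavier and lighter ones, which replaces one dependent family of arrival times by two families of conditionally independent times. The proof also shows which randomness persists in the limit: the total weight $S$ sets the leading constant for the vertices, and the total edge rate $Q$ sets it for the multigraph edges.

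## Appendix A: Proofs

We first list the textbook results that we use. We then prove the two lemmas and deduce the theorem.

### A.1 Preliminaries

**Notation.** We write $a_n\sim b_n$ if $a_n/b_n\to1$, and $a_n=O(b_n)$ if $\limsup_n a_n/b_n<\infty$. We write $a_n=\Theta(b_n)$ if both $a_n=O(b_n)$ and $b_n=O(a_n)$. As in Cai et al. (2016), these relations are applied to each realization of a random sequence, so the implied constants may be random.

**Useful results.** We use the strong law of large numbers for iid integrable variables. We also use that the infimum of independent exponential variables with summable rates is exponential, with rate equal to the sum of the rates. Finally, we need two facts about Poisson processes (Kingman, 1993, Chapters 4 and 5).

* *Marking.* If $\xi_1,\xi_2,\dots$ are iid with law $\mu$ and independent of $\mathcal W$, then $\{(w_i,\xi_i)\}_i$ is a Poisson process with rate measure $\nu\times\mu$.
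* *Law of large numbers.* If $(K(t))_{t\ge0}$ is a Poisson counting process with a finite, continuous mean function that tends to infinity, then $K(t)\sim\mathbb E K(t)$ a.s. This is the usual strong law for a unit-rate process after a deterministic change of time.

### A.2 Counting arrivals

**Proof of Lemma 4.1.** Fix $0<q<\alpha<p<1$. Choose $t_0$ such that $R(t_0)>0$ and $2^q\le R(2t)/R(t)\le2^p$ for all $t\ge t_0$. Iterating, and using that $R$ is nondecreasing, we get
$$
(c/2)^q\le \frac{R(ct)}{R(t)}\le(2c)^p,\qquad c\ge1,\ t\ge t_0. \tag{7}
$$
Take $t=t_0$ and let $c\to\infty$. Since $p$ and $q$ may be arbitrarily close to $\alpha$, the first claim follows.

By Fubini's theorem and dominated convergence,
$$
\frac{m(t)}{R(t)}=\int_0^\infty\frac{R(t/u)}{R(t)}\,e^{-u}\,du\to\int_0^\infty u^{-\alpha}e^{-u}\,du=\Gamma(1-\alpha).
$$
Here (7) and monotonicity give the integrable bound $\max\{1,(2/u)^p\}\,e^{-u}$.

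Finally, for any $p>\alpha$, Fubini's theorem and the first claim give
$$
\mathbb E\sum_iw_i^p=\int w^p\,\nu(dw)=p\int_1^\infty t^{-p-1}R(t)\,dt<\infty.\qquad\square
$$

**Proof of Lemma 4.2.** Set $\xi_i:=r_iT_i$ for $i\ge2$, and let $\xi_1$ be a rate-one exponential variable independent of everything else. Given $\mathcal W$, the $\xi_i$ are iid exponential with rate one. This conditional law does not depend on $\mathcal W$, so the sequence $(\xi_i)_i$ is independent of $\mathcal W$. By marking,
$$
K(t):=\#\{i\ge1:\xi_i\le tw_i\}
$$
is a Poisson counting process with the finite, continuous mean function $m(t)$. The law of large numbers and Lemma 4.1 give $K(t)\sim\Gamma(1-\alpha)R(t)$ a.s. On this one event, (1) yields
$$
K(bt)/R(t)\to\Gamma(1-\alpha)\,b^\alpha\qquad\text{for all } b\ge0 \text{ simultaneously}. \tag{8}
$$

Fix a realization for which (8) holds and $r_i/w_i\to c$. Given $\epsilon>0$, put $c_-:=\max(c-\epsilon,0)$ and $c_+:=c+\epsilon$. Choose $k\ge1$ such that $c_-w_i\le r_i\le c_+w_i$ for all $i>k$. Since $T_i\le t$ exactly when $\xi_i\le tr_i$,
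$$
K(c_-t)-k\le\#\{i\ge2:T_i\le t\}\le K(c_+t)+k.
$$
Divide by $R(t)$, let $t\to\infty$ using (8), and then let $\epsilon\to0$. $\square$

### A.3 Asymptotics

**Proof of Theorem 4.3.**

*Vertices.* By (2) and (4),
$$
\#\{i\ge2:A_i\le n\}\le|V_n|\le1+\#\{i\ge2:A_i\le n\}+\#\{i\ge2:B_i\le n\}. \tag{9}
$$
Given $\mathcal W$, the $A_i$ are independent exponential variables with rates $a_i:=\sum_{j<i}\lambda_{ij}$. Likewise, the $B_i$ are independent exponential variables with rates $b_i:=\sum_{j>i}\lambda_{ij}$. By (3),
$$
\sum_{j<i}w_j\le\frac{a_i}{w_i}\le\frac{S}{1-w_i},\qquad 0<\frac{b_i}{w_i}\le\frac1{1-w_i}\sum_{j>i}w_j.
$$
Hence $a_i/w_i\to S$ and $b_i/w_i\to0$. Apply Lemma 4.2 to $(A_i)$ with $c=S$ and to $(B_i)$ with $c=0$. Both bounds in (9), divided by $R(n)$, then tend to $\Gamma(1-\alpha)S^\alpha$ a.s. Since $R(n)\sim n^\alpha\ell(n)$, this proves the first part of (5).

*Multigraph edges.* Given $\mathcal W$, the numbers of edges added at the successive steps are iid with mean $Q\in(0,\infty)$. The strong law of large numbers gives $|E_n|/n\to Q$ a.s.

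*Binary graph edges.* By (2), for all $n$ at once,
$$
|\bar E_n|=\sum_{i<j}\mathbf 1(X_{ij}\le n)\le n^pZ,\qquad Z:=\sum_{i<j}X_{ij}^{-p}.
$$
An exponential variable $X$ with rate $\lambda$ satisfies $\mathbb E X^{-p}=\Gamma(1-p)\lambda^p$ for $p<1$. So (3) and Lemma 4.1 give
$$
\mathbb E(Z\mid\mathcal W)=\Gamma(1-p)\sum_{i<j}\lambda_{ij}^p\le\frac{\Gamma(1-p)}{(1-w_1)^p}\Big(\sum_iw_i^p\Big)^2<\infty\quad\text{a.s.}
$$
Thus $Z<\infty$ a.s., which completes the proof of (5).

*Deduction of (6).* The first two claims hold because $S$ and $Q$ are positive and finite. By (1) and Lemma 4.1, $\ell(t)=t^{o(1)}$. The expression inside the last $O(\cdot)$ in (6) is therefore $n^{\beta+o(1)}$, where
$$
\beta:=\min\left(\tfrac{1+\alpha}2,\tfrac{3\alpha}2\right)\in(\alpha,1).
$$
The third claim follows from (5) with any $p\in(\alpha,\beta)$. $\square$

**Remark A.1 (Sparsity).** By (5), $|V_n|=n^{\alpha+o(1)}$ and $|E_n|=|V_n|^{1/\alpha+o(1)}$ a.s. So the multigraph is sparse when $\alpha>1/2$. Every vertex of $V_n$ lies in an edge, so $|\bar E_n|\ge|V_n|/2$. Applying (5) along a sequence $p\downarrow\alpha$ now gives
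$$
|\bar E_n|=n^{\alpha+o(1)}=|V_n|^{1+o(1)}\quad\text{a.s.}
$$
The binary graph is therefore sparse for every $\alpha\in(0,1)$, with the smallest possible exponent.

**Remark A.2 (Random limits).** Choose $\delta>0$ with $\nu([\delta,1])>0$. For every $k$, there is positive probability that at least $k$ weights lie in $[\delta,1]$. In that case $S\ge k\delta$ and $Q\ge\binom k2\delta^2$. Since $S$ and $Q$ are a.s. finite, neither is a.s. constant. By (5), neither $|V_n|$ nor $|E_n|$ is a.s. equivalent to a deterministic sequence. In particular, neither is a.s. equivalent to its expectation.
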